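# Causal Effects of Sets of Tuples on Block-Independent Databases: A Trichotomy for Self-Join-Free Conjunctive Queries and, under ETH, Undecidable Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized causal-effect score of Azúa and Bertossi is defined for sets of tuples and for correlated databases, but their complexity dichotomy covers one tuple under independence. We study its exact computation for a set of $k$ tuples in a block-independent disjoint database of size $n$, and for self-join-free Boolean conjunctive queries. The dichotomy becomes a decidable trichotomy. Its new middle class is tractable for every fixed $k$ and #P-hard when $k$ is unbounded. Under the Exponential Time Hypothesis (ETH), every rational $\rho\ge 1$ gives the optimal running time $n^{\Theta(k^\rho)}$ of some query in this class. Using ETH and Yashfe's theorem on almost entropic matroids, we also show that, for every rational $\rho>1$, it is undecidable whether the optimal exponent of a query is below $\rho$.

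## 1. Introduction

A user who asks why a query is true often has a group of tuples in mind, such as those supplied by one source, or the candidate readings of one uncertain record. The *causal effect* of the group is the probability of the query when the group is forced into the database, minus its probability when the group is forced out.

Salimi et al. (2016) used the causal effect to explain query answers. Azúa and Bertossi (2025) extended it to sets of tuples in arbitrary probabilistic databases, under the name *Generalized Causal-Effect Score* (GCES). Block-independent databases come first among the applications they list. Their complexity theorem concerns a single tuple in a tuple-independent database: for a self-join-free Boolean conjunctive query, the score is in polynomial time if the query is hierarchical, and #P-hard otherwise.

The tractable half of that theorem holds because interventions preserve tuple independence. Block-independent disjoint databases (BIDs) have no such closure property, since an intervention can make mutually exclusive tuples true together. Hence the known dichotomy for query evaluation on BIDs (Dalvi and Suciu, 2007) does not settle the complexity of the GCES.

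In this work we determine how far the theorem of Azúa and Bertossi extends in this direction. All results concern exact computation, data complexity, and self-join-free Boolean conjunctive queries. Let $n$ be the input size and $k$ the number of intervened tuples.

**(a) There are three classes of queries** (Theorem 1). In the first, the score is in polynomial time for all sets. In the second, it is in polynomial time for each fixed $k$, but #P-hard in general. In the third, it is #P-hard for $k=1$. A syntactic test tells the classes apart.

**(b) Under ETH, the second class contains a dense range of complexities** (Theorem 2). For each rational $\rho\geq1$ we construct a query whose score can be computed in time $n^{O(k^\rho)}$, and not in time $f(k)\,n^{o(k^\rho)}$ for any computable $f$. Thus a query with tractable evaluation may need far more than time $n^{O(k)}$ after $k$ tuples are inserted.

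**(c) Under ETH, no threshold above exponent 1 can be tested effectively** (Theorem 3). Fix any rational $\rho>1$. No algorithm decides, given a query, whether its score can be computed in time $n^{O(k^\beta)}$ for some $\beta<\rho$. For $0<\rho\le1$, the test in (a) decides this question. The proof reduces from a matroid problem shown undecidable in a preprint of Yashfe (2025).

Section 2 collects the background and the results we cite, and discusses related work. Section 3 describes set interventions on BIDs. Section 4 presents the trichotomy, and Section 5 the results on exponents. Section 6 lists open questions. All proofs are in the Appendix.

## 2. Background

**Databases and Queries.** Each relation has a set of *key positions*, which we write before a semicolon, as in $R(x;y,z)$. A *query* $\mathcal Q$ is a Boolean conjunctive query in which no relation name occurs twice. We identify it with its set of atoms and omit the existential quantifiers. Constants and repeated variables are allowed.

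For an atom $A$, $\mathit{var}(A)$ is its set of variables, and $\mathit{key}(A)$ is the set of those occurring in key positions. Two variables are *adjacent* if they occur in a common atom. A set of variables is *connected* if it is non-empty and induces a connected graph.

**Block-Independent Databases.** A *block* of an instance $D$ is a maximal set of tuples of one relation that agree on the key positions. A BID $D^p$ assigns a rational probability $p(\tau)$ to each tuple, with sum at most $1$ in each block. The random world $W$ contains at most one tuple of each block, contains $\tau$ with probability $p(\tau)$, and treats different blocks independently. We write $P(\mathcal Q,D^p)$ for $P(W\models\mathcal Q)$.

If all positions are key positions, we obtain a tuple-independent database (TID). At the other extreme, $R(\,;x,y)$ is a single block. Our results also hold if such atoms are written with a constant key, as $R(c;x,y)$, which selects one uncertain record.

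**Fact 1** (Dalvi and Suciu, 2007; Dalvi et al., 2011; see also Wijsen, 2013, Section 7). Simplify a query recursively by the following steps:

1. Split it into two non-empty parts without common variables.
2. Replace by a constant a variable that is in the key of every atom.
3. Replace by a constant a variable of an atom that has no key variables.

If this ends in ground atoms, then $P(\mathcal Q,D^p)$ is computable in polynomial time on BIDs. Otherwise it is #P-hard. ■

**Hardness.** We use polynomial-time Turing reductions. Counting independent sets and computing 0/1 permanents are #P-hard (Provan and Ball, 1983; Valiant, 1979). ETH states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$.

**Fact 2.** Under ETH, there is no algorithm for:

- (a) Maximum Independent Set in time $2^{o(|V|+|E|)}$ (Impagliazzo et al., 2001);
- (b) the permanent of a $\{-1,0,1\}$-matrix with $m$ non-zero entries in time $2^{o(m)}$ (Dell et al., 2014, Theorem 1.3(i));
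- (c) $\ell$-Clique on $N$ vertices in time $f(\ell)N^{o(\ell)}$, with $f$ computable (Chen et al., 2006). ■

**Join Sizes and Entropy.** Let $\mathcal S$ be a family of sets whose union is a finite, non-empty set $V$. A finite relation $J$ with attributes $V$ is *$\kappa$-bounded* if $|\pi_S J|\le\kappa$ for all $S\in\mathcal S$, where $\pi_S$ denotes projection. The *fractional edge cover number* $\rho^*(\mathcal S)$ is the least total of non-negative weights on $\mathcal S$ that give each element of $V$ weight at least $1$.

**Fact 3** (Atserias et al., 2013). A $\kappa$-bounded relation has at most $\kappa^{\rho^*(\mathcal S)}$ tuples. The bound is attained for some integer $\kappa\ge2$. ■

Random variables $(\xi_e)_{e\in E}$ on a finite probability space have the *entropy function* $X\mapsto \mathsf H(\xi_X)$, for $X\subseteq E$. It is a *polymatroid*: it vanishes on $\emptyset$ and is monotone and submodular. Pointwise limits of entropy functions are called *almost entropic*. They form a closed convex cone (Yeung, 2008). A matroid is almost entropic if its rank function is. Logarithms are in base 2.

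**Fact 4** (Yashfe, 2025, Theorem 1, in the matroid form stated there). No algorithm decides whether a given finite matroid is almost entropic. ■

**Related Work.** Livshits et al. (2021) identified the causal effect of a tuple under the uniform distribution with the Banzhaf index, and obtained a dichotomy for it. Amarilli and Kimelfeld (2022) classified the associated counting problem without deterministic tuples. Like the dichotomy of Azúa and Bertossi (2025), these results assume independence.

Two results are closest to Theorem 1. One is Fact 1, from which the third class follows quickly. Our algorithms extend its three steps, and our hardness reduction is modelled on the basic hard queries of its proof. The other is the classification of TIDs with deterministic relations by *non-hierarchical paths* (Reshef et al., 2020). There the deterministic relations are fixed in advance. Here the certain tuples are part of the input and may share blocks with uncertain ones.

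Section 5 uses the connection between entropy and join sizes under functional dependencies (Gottlob et al., 2012; Gogacz and Toruńczyk, 2017), and the conversion of distributions into uniform relations of Chan and Yeung (2002). Kupavskii and Terekhov (2026) relate almost entropic matroids, and Fact 4, to growth exponents of set systems. Our contribution is to turn join sizes into matching upper and lower bounds for the GCES, although the intervened tuples may violate the dependencies, and to do so at every rational threshold above $1$.

## 3. Set Interventions on Block-Independent Databases

The interventions of Azúa and Bertossi (2025, Section 3) add the intervened tuples to every world, or remove them from every world. Their score therefore takes the following form.

**Definition 1.** For a BID $D^p$ and a set $\mathcal T$ of endogenous tuples of $D$,
$$
\mathit{CE}(D^p,\mathcal Q,\mathcal T)\;=\;P(W\cup\mathcal T\models\mathcal Q)\;-\;P(W\setminus\mathcal T\models\mathcal Q). \tag{1}
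$$
$\mathrm{GCES}(\mathcal Q)$ is the problem of computing (1) from $D^p$ and $\mathcal T$. Its input has $n$ bits, and $k=|\mathcal T|\ge1$. ■

An exogenous tuple is a tuple of probability $1$ that may not belong to $\mathcal T$. Our algorithms accept any $\mathcal T\subseteq D$, and our lower bounds hold with all tuples declared endogenous.

The second term of (1) is the probability of $\mathcal Q$ on the BID obtained by deleting $\mathcal T$. The first term is the source of new difficulty.

**Example 1.** Consider $\mathcal Q_1:\ R_1(x;)\wedge S(\,;x,y)\wedge R_2(y;)$. Let $R_1(a),R_1(b),R_2(c),R_2(d)$ have probability $\frac12$. Let the block $S$ have three alternatives, $(a,c)$, $(a,d)$ and $(b,d)$, each with probability $\frac13$. The alternatives are exclusive, so their contributions add up to $P(\mathcal Q_1,D^p)=\frac14$.

Now let $\mathcal T$ be the whole block $S$. The second term of (1) vanishes. The query fails in $W\cup\mathcal T$ exactly when the values present in $R_1$ and $R_2$ form an independent set of the path $c-a-d-b$. There are 8 such sets, so the score is $1-\frac8{16}=\frac12$. With a larger block, the score of this one uncertain record counts the independent sets of an arbitrary bipartite graph. ■

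**Definition 2.** The *intervention exponent* of $\mathcal Q$ is
$$
\mathit{ex}(\mathcal Q):=\inf\{\beta\ge0 \;:\; \mathrm{GCES}(\mathcal Q)\text{ can be solved in time } n^{O(k^\beta)}\},
$$
with $\inf\emptyset=\infty$. ■

## 4. Computational Complexity of the GCES

An atom $A$ *meets* a set $L$ of variables if $\mathit{var}(A)\cap L\neq\emptyset$. Its *trace* on $L$ is $\mathit{key}(A)\cap L$.

**Definition 3.** (a) $\mathcal Q$ is *safe* if, for every connected $L$, either some atom meeting $L$ has empty trace, or the traces of all atoms meeting $L$ have a common variable.

(b) $\mathcal Q$ is *key-hierarchical* if every connected $L$ contains a variable that belongs to all non-empty traces on $L$. ■

Both conditions can be checked by inspecting finitely many sets $L$. Key-hierarchical queries are safe. On TIDs, both notions coincide with being hierarchical.

**Remark 1.** Safety is the condition of Fact 1. If $L$ violates (a), no step can separate the atoms meeting $L$, or be the first to replace a variable of $L$. So the simplification gets stuck. Conversely, the remaining variables of a subquery on which it is stuck form a connected set that violates (a). ■

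**Proposition 1.** Let $\mathcal Q$ be safe, and let $d$ be the number of its atoms $A$ with $\mathit{key}(A)\ne\mathit{var}(A)$. If $\mathcal T$ has at most $b$ tuples in each block, then (1) can be computed in time $n^{O((b+1)^d)}$. ■

In particular, for safe queries, sets of mutually compatible tuples are tractable whatever their size. Hardness requires many alternatives from one block, as in Example 1.

**Theorem 1.** Let $\mathcal Q$ be a self-join-free Boolean conjunctive query.

- (a) If $\mathcal Q$ is key-hierarchical, then $\mathrm{GCES}(\mathcal Q)$ is in polynomial time. Thus $\mathit{ex}(\mathcal Q)=0$.
- (b) If $\mathcal Q$ is safe but not key-hierarchical, then $\mathrm{GCES}(\mathcal Q)$ is #P-hard, and can be solved in time $n^{O(k^d)}$, with $d$ as in Proposition 1. Under ETH, it cannot be solved in time $2^{o(k)}n^{O(1)}$, and $1\le \mathit{ex}(\mathcal Q)\le d$.
- (c) If $\mathcal Q$ is not safe, then $\mathrm{GCES}(\mathcal Q)$ is #P-hard already for $k=1$. Under ETH, $\mathit{ex}(\mathcal Q)=\infty$. ■

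**Example 2.** On BIDs, being hierarchical is neither necessary nor sufficient for membership in class (a). The non-hierarchical query $R_1(\,;x)\wedge S(\,;x,y)\wedge R_2(y;)$ is in class (a), because its only possible non-empty trace is $\{y\}$. The hierarchical query $R_1(x;y)\wedge S(\,;x,y)\wedge R_2(y;)$ is in class (b), because it is safe and has the traces $\{x\}$ and $\{y\}$ on $\{x,y\}$. Removing its atom $S$ gives a query in class (c). ■

## 5. Optimal Exponents

Theorem 1 leaves the interval $[1,d]$ for the exponent of a query in class (b). We now build queries whose exponents we can control.

### 5.1 Queries from Frames

**Definition 4.** A *frame* is a tuple $\mathcal F=(V,\mathcal S,K,\Phi)$. Here $V$ is a finite, non-empty set of variables, $\mathcal S$ is a family of sets with union $V$, $K\subseteq V$, and $\Phi$ is a set of functional dependencies $X\to y$, with $X\subseteq V$ and $y\in V\setminus X$.

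Take two disjoint copies $V_1,V_2$ of $V$ and two new variables $u_1,u_2$. A subscript $i$ indicates the copy in $V_i$. The query $\mathcal Q_{\mathcal F}$ is
$$
\bigwedge_{i=1,2}\Big(\bigwedge_{S\in\mathcal S}R^i_S(\,;S_i)\ \wedge\bigwedge_{\varphi=(X\to y)\in\Phi}F^i_\varphi(X_i;y_i)\ \wedge\ A^i(K_i;u_i)\Big)\ \wedge\ C(K_1,u_1,K_2,u_2;).
$$
■

This query is safe. A connected set that contains a variable of $V_1\cup V_2$ is met by an $R$-atom, whose trace is empty. Any other connected set lies in $\{u_1,u_2\}$ and is met by an $A$-atom with empty trace.

Without an intervention, the $R$-atoms select at most one block of each $A^i$. With an intervention, their join can select many blocks. Each selected block makes its own random choice, and $C$ constrains pairs of choices. The next two propositions show that the number of selected blocks governs the running time.

**Proposition 2.** Let $\alpha>0$. Suppose that, for some integer $\kappa\ge2$, a $\kappa$-bounded relation $J$ satisfies $\Phi$ and has $|\pi_KJ|\ge\kappa^\alpha$. Then, under ETH, no algorithm decides whether $\mathit{CE}(D^p,\mathcal Q_{\mathcal F},\mathcal T)=1$ in time $f(k)\,n^{o(k^\alpha)}$ with $f$ computable. This holds even when $\mathcal T$ is the union of $2|\mathcal S|$ blocks. ■

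**Proposition 3.** Let $\beta>0$. Suppose that, for every integer $\kappa\ge2$ and every $\kappa$-bounded relation $J$:

- (i) $|\pi_XJ|\le\kappa^\beta$ for every left-hand side $X$ of $\Phi$;
- (ii) $|\pi_KJ|\le\kappa^\beta$ if $J$ satisfies $\Phi$, and also if $|\pi_XJ|\le\kappa$ for some left-hand side $X$ of $\Phi$.

Then $\mathrm{GCES}(\mathcal Q_{\mathcal F})$ can be solved in time $n^{O(k^\beta)}$. ■

The second alternative in (ii) accounts for intervened $F$-tuples, which need not respect $\Phi$.

**Theorem 2.** Let $\mathcal F=(V,\mathcal S,V,\emptyset)$ and $\rho=\rho^*(\mathcal S)$. Then $\mathrm{GCES}(\mathcal Q_{\mathcal F})$ can be solved in time $n^{O(k^\rho)}$. Under ETH, it cannot be solved in time $f(k)\,n^{o(k^\rho)}$ for any computable $f$. Consequently, under ETH, every rational $\rho\ge1$ is the intervention exponent of a safe self-join-free query. ■

**Example 3.** Let $\mathcal S$ consist of the three edges of a triangle, so that $\rho^*(\mathcal S)=\frac32$. The query has nine atoms. Its probability and all its single-tuple scores can be computed in polynomial time. Under ETH, the joint causal effect of its six $R$-records, with $k$ alternatives in total, has optimal running time $n^{\Theta(k^{3/2})}$. ■

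### 5.2 Undecidability

**Theorem 3.** Assume ETH, and fix a rational $\rho>1$. It is undecidable whether a given self-join-free Boolean conjunctive query has $\mathit{ex}(\mathcal Q)<\rho$. This remains true for safe queries whose score is promised to be computable in time $n^{O(k^\rho)}$. ■

The proof encodes the closure operator of a matroid by $\Phi$. The exponent is then $\rho$ if the matroid is almost entropic, and strictly smaller otherwise. To keep interventions from bypassing the dependencies, we add a large set of variables to every left-hand side. The valuations that use an intervened $F$-tuple then have too few values on that set to reach the bound.

**Corollary 1.** Assume ETH, and let $\rho>0$ be rational. For self-join-free Boolean conjunctive queries, the property $\mathit{ex}(\mathcal Q)<\rho$ is decidable if and only if $\rho\le1$. In that case it is equivalent to being key-hierarchical. ■

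## 6. Discussion and Conclusions

For set interventions on BIDs, the boundary of polynomial time is still given by a simple syntactic condition. Under ETH, the optimal running times beyond that boundary are much less regular. Their exponents skip the interval $(0,1)$, include all rationals from $1$ on, and cannot be effectively compared with any rational above $1$. Several questions remain open.

*Exponent One:* We do not know whether $\mathit{ex}(\mathcal Q)=1$ is decidable. Theorem 3 also does not exclude computing $\mathit{ex}(\mathcal Q)$ to any prescribed precision.

*Fixed-Parameter Tractability:* Under ETH, the queries of Theorem 2 have no algorithm running in time $f(k)\,n^{O(1)}$. We have not classified the queries that have one.

*Bounded Arity:* The queries of Theorem 3 have unbounded arity. Their behaviour may not be reproducible when the arity is fixed.

*Approximate Scores:* The score is the mean of a 0/1 variable that is easy to sample, so additive approximation is tractable. Our lower bounds concern exact values.

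# Appendix: Proofs

## A. Proofs of Section 4

Conditioning a BID on the outcomes of some blocks gives another BID, in which those blocks are deterministic. Each block has at most $n+1$ outcomes. The probability of any event in such a BID has a denominator dividing the product of the input denominators. Hence the algorithms below use numbers of polynomial length.

**Proof of Proposition 1.** It suffices to compute the first term of (1). The second is obtained by running the same algorithm on $D\setminus\mathcal T$ with no intervened tuples.

A *task* consists of a BID and a triple $(q,U,\Sigma)$, where:

- $q$ is a non-empty set of atoms of $\mathcal Q$;
- $U\subseteq\mathit{var}(q)$, and $q$ contains every atom of $\mathcal Q$ that meets $U$;
- $\Sigma$ is a set of valuations of $\mathit{var}(q)\setminus U$.

Its output is the distribution of the random *answer*
$$
\{\sigma\in\Sigma \;:\; W\cup\mathcal T\models\exists U\,\sigma(q)\},
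$$
given as a table with $2^{|\Sigma|}$ entries. Initially, $q=\mathcal Q$, $U=\mathit{var}(\mathcal Q)$, and $\Sigma$ contains only the empty valuation. We recurse on $|q|+|U|$, using the first applicable case.

*Case 1: $q$ splits into non-empty parts $q_1,q_2$ that share no variable of $U$.* Solve the tasks for $q_j$, with $U\cap\mathit{var}(q_j)$ and the restrictions of the valuations in $\Sigma$. The two answers are independent, since $\mathcal Q$ has no self-joins. A valuation is in the answer for $q$ exactly when both its restrictions are in their answers. Combine the tables by going through all pairs of entries.

If Case 1 does not apply, then either $U=\emptyset$ and $q$ is one atom, or $U$ is connected and $q$ is exactly the set of atoms meeting $U$. By safety, one of the following cases applies.

*Case 2: $U=\emptyset$ and $q$ is one atom.* The answer depends on at most $|\Sigma|$ blocks. Enumerate their joint outcomes.

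*Case 3: some $y\in U$ is in the key of every atom of $q$.* For each value $a$ in the active domain, solve $(q,\,U\setminus\{y\},\,\{\sigma[y\mapsto a]:\sigma\in\Sigma\})$. Different values of $a$ involve disjoint sets of blocks, so these answers are independent. The answer we want is their union, after forgetting $y$. Combine the tables one at a time.

*Case 4: some atom $A\in q$ meets $U$ and has empty trace on $U$.* Each $\sigma\in\Sigma$ fixes the key of $A$, and so names at most one block. Enumerate the at most $(n+1)^{|\Sigma|}$ joint outcomes of the named blocks, and condition on each outcome of positive probability.

In a named block, $W\cup\mathcal T$ is now a known set of at most $b+1$ tuples. Thus each $\sigma$ has at most $b+1$ extensions to $\mathit{var}(A)\cap U$ that map $A$ into $W\cup\mathcal T$. Let $\Sigma'$ be the set of all these extensions, and solve $(q,\,U\setminus\mathit{var}(A),\,\Sigma')$ on the conditioned BID. Restricting the valuations in its answer gives the answer for $\Sigma$. Average over the outcomes with their probabilities.

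Only Case 4 increases $|\Sigma|$, by a factor of at most $b+1$. Along a branch of the recursion it uses each atom at most once, and only atoms with $\mathit{key}(A)\ne\mathit{var}(A)$. Hence $|\Sigma|\le(b+1)^d$ throughout. The depth depends only on $\mathcal Q$, and each task needs $n^{O((b+1)^d)}$ operations and recursive calls. ■

**Lemma 1.** If $\mathcal Q$ is not key-hierarchical, there are an induced path of variables $z_0,\dots,z_m$, with $m\geq1$, and atoms $A,B$ whose traces on $\{z_0,\dots,z_m\}$ are $\{z_0\}$ and $\{z_m\}$, respectively.

**Proof of Lemma 1.** Let $L$ be a minimal connected set violating Definition 3(b). Then $|L|\ge2$. Let $u$ be a leaf of a spanning tree of $L$. The set $L\setminus\{u\}$ is connected, so some $y\in L\setminus\{u\}$ belongs to all non-empty traces on it.

Some non-empty trace on $L$ misses $y$. Its intersection with $L\setminus\{u\}$ must be empty, so this trace is $\{u\}$. Apply this argument to two different leaves, and take a shortest path in $L$ between them. ■

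**Proof of Theorem 1(a).** Use tasks with $\Sigma=\{\sigma\}$, and keep Cases 1 and 2. In the remaining situation $U$ is connected. Choose $y\in U$ that belongs to every non-empty trace on $U$.

For each atom of $q$ with empty trace, $\sigma$ names at most one block. Enumerate the at most $(n+1)^{|q|}$ joint outcomes of these blocks, and condition on each. Then solve $(q,\,U\setminus\{y\},\,\{\sigma[y\mapsto a]\})$ for every value $a$, obtaining a probability $p_a$ that its answer is non-empty.

All other atoms of $q$ have $y$ in their keys. So the tasks for different values of $a$ share only blocks that are now deterministic. They are independent, and the conditional probability we want is $1-\prod_a(1-p_a)$. The recursion has constant depth and polynomial branching. ■

**Proof of Theorem 1(b).** The upper bound is Proposition 1 with $b=k$. For the lower bounds, take the path and the atoms $A,B$ of Lemma 1. The query has a third atom, since otherwise the path would violate safety.

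Let $G$ be a non-empty simple bipartite graph without isolated vertices. For an edge $e=(v,w)$, with $v$ on the left, define the valuation $\nu_e$ by
$$
\nu_e(z_0)=v,\qquad \nu_e(z_m)=w,\qquad \nu_e(z_j)=e\quad(0<j<m),
$$
sending all other variables to one fixed constant. Put $D=\bigcup_e\nu_e(\mathcal Q)$.

The $\nu_e$ are the only valuations that map $\mathcal Q$ into $D$. Indeed, since there are no self-joins, such a valuation agrees on each atom with some $\nu_e$. It is therefore the fixed constant off the path, and agrees with some $\nu_{e_j}$ on each pair $\{z_j,z_{j+1}\}$. Consecutive pairs share an interior variable, so all the $e_j$ are equal.

Let $\mathcal T$ contain all tuples outside the relations of $A$ and $B$, each with probability $1/(2|E(G)|)$. Then $k=O(|E(G)|)$. Because of the third atom, the second term of (1) is zero. Hence
$$
\eta:=1-\mathit{CE}(D^p,\mathcal Q,\mathcal T)=P\big(\text{no edge } e \text{ has both } \nu_e(A),\nu_e(B)\in W\big).
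$$

The blocks of $A$ correspond to the left vertices of $G$. If $z_1\notin\mathit{var}(A)$, each block has one tuple, common to all edges at that vertex, and we call $A$ *shared*. Otherwise each block has one tuple per incident edge, and we call $A$ *exclusive*. The same applies to $B$, with the right vertices and $z_{m-1}$.

*Case 1: one of the atoms is shared.* By symmetry, let it be $B$. Take a graph $\Gamma$ without isolated vertices, and let $G$ be its incidence graph, with $E(\Gamma)$ on the left and $V(\Gamma)$ on the right. Choose rationals $0<t<\frac12$ and $\lambda>0$. Give every $A$-tuple probability $t$. Give the $B$-tuple of vertex $w$ the probability $p_w$ determined by
$$
\frac{p_w}{1-p_w}=\lambda\,(1-t)^{-\deg w}.
$$

Condition on the set $Y\subseteq V(\Gamma)$ of vertices whose $B$-tuples are present. The $A$-block of an edge with $j$ endpoints in $Y$ produces no match with probability $g_j$. Here $g_0=1$ and $g_1=1-t$, while $g_2=1-t$ if $A$ is shared and $g_2=1-2t$ if $A$ is exclusive.

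Let $e(Y)$ count the edges inside $Y$. The sum $\sum_{w\in Y}\deg w$ counts these edges twice, and the edges with one endpoint in $Y$ once. Therefore
$$
\frac{\eta}{\prod_w(1-p_w)}=\sum_{Y\subseteq V(\Gamma)}\lambda^{|Y|}\,\theta^{\,e(Y)},\qquad \theta:=\frac{g_2}{(1-t)^2}.
$$
The value $\theta$ is either $1/(1-t)$ or $1-t^2/(1-t)^2$, and both are injective in $t$. Interpolation on a grid of polynomially many pairs $(\lambda,t)$ recovers the polynomial on the right. Its coefficient of $\lambda^j\theta^0$ is the number of independent sets of size $j$ in $\Gamma$.

*Case 2: both atoms are exclusive.* Take an $N\times N$ matrix over $\{-1,0,1\}$ without zero rows or columns, and let $G$ be the bipartite graph of its non-zero entries. Give $\nu_e(B)$ probability $1/(2N)$. Give $\nu_e(A)$ probability $t_e\in\{t_+,t_-\}$ according to the sign of the entry $e$, where $0<t_+,t_-<1/N$.

Two edges with a common endpoint cannot both produce a match. Inclusion–exclusion therefore gives
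$$
\eta=\sum_{M\text{ a matching of }G}\ \prod_{e\in M}\Big(-\frac{t_e}{2N}\Big).
$$
Interpolate this polynomial in $t_+,t_-$. Its homogeneous part of degree $N$, evaluated at $(1,-1)$, is $(-2N)^{-N}$ times the permanent.

Both cases prove #P-hardness. In both, an instance of size $\mu$, counting vertices and edges or non-zero entries, leads to polynomially many calls with $k=O(\mu)$ and $n=\mu^{O(1)}$. A running time of $2^{o(k)}n^{O(1)}$, or of $n^{O(k^\beta)}$ with $\beta<1$, would solve that instance in time $2^{o(\mu)}$. This contradicts Fact 2(a) or 2(b). ■

**Proof of Theorem 1(c).** For $\tau\in D$, let $D_\tau^p$ be obtained by deleting the other tuples of its block. The worlds $W$ and $W\setminus\{\tau\}$ differ only if $\tau\in W$. Conditioning on this event gives
$$
P(\mathcal Q,D^p)-P\big(\mathcal Q,(D\setminus\{\tau\})^p\big)=p(\tau)\cdot\mathit{CE}(D_\tau^p,\mathcal Q,\{\tau\}).
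$$
Delete the tuples one by one and add these identities. This computes $P(\mathcal Q,D^p)$ from $|D|$ single-tuple scores, so Fact 1 gives #P-hardness. A finite exponent would put the case $k=1$ in polynomial time, which contradicts ETH. ■

## B. Proofs of Section 5

**Proof of Proposition 2.** We reduce from $\ell$-Clique in a simple graph $\Gamma$ with $N\geq \ell\ge2$ vertices.

Let $J^t$ be the $t$-th power of $J$: each sequence of $t$ tuples of $J$ gives one tuple, whose value at an attribute is the sequence of their values. This relation satisfies $\Phi$, is $\kappa^t$-bounded, and has $|\pi_KJ^t|=|\pi_KJ|^t$.

Take the least $t$ with $|\pi_KJ|^t\ge\ell$. Then $\kappa^{\alpha(t-1)}<\ell$, so $\kappa^t\le\kappa\,\ell^{1/\alpha}$. Since $J$ is fixed, $J^t$ can be built in time polynomial in $\ell$. Choose $w_1,\dots,w_\ell\in J^t$ with distinct projections $w_j[K]$. For $i=1,2$, define the BID as follows.

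- $R^i_S$ contains the projections $w_j[S]$, with the uniform distribution on this block.
- $F^i_\varphi$, for $\varphi=(X\to y)$, contains the tuples $(w_j[X];w_j[y])$, with probability $1$. Each block has one tuple, because $J^t$ satisfies $\varphi$.
- $A^i$ contains $(w_j[K];v)$, with probability $1/N$, for every $j$ and every vertex $v$.
- $C$ contains $(w_j[K],v,w_{j'}[K],v')$, with probability $1$, if either $j=j'$ and $v\neq v'$, or $j\ne j'$ and $\{v,v'\}$ is not an edge of $\Gamma$.

Let $\mathcal T$ consist of all $R$-tuples. It is the union of $2|\mathcal S|$ blocks, $k\le2|\mathcal S|\kappa^t=O(\ell^{1/\alpha})$, and $n=N^{O(1)}$. The second term of (1) is zero.

A world chooses one vertex $v^i_j$ in each block of $A^i$. In $W\cup\mathcal T$, every $w_j$ satisfies the $R$-atoms and $F$-atoms on both sides. So the query fails exactly when no pair of choices $v^1_j,v^2_{j'}$ is listed in $C$. This means that $v^1_j=v^2_j$ for all $j$, and that these $\ell$ vertices are pairwise adjacent. Hence the score is less than $1$ if and only if $\Gamma$ has an $\ell$-clique.

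Suppose an algorithm runs in time $f(k)\,n^{g(k)}$, with $g(k)=o(k^\alpha)$. We may take $f$ and $g$ non-decreasing. Since $k^\alpha=O(\ell)$, it decides $\ell$-Clique in time $f'(\ell)N^{o(\ell)}$ with $f'$ computable, contrary to Fact 2(c). ■

**Proof of Proposition 3.** The second term of (1) is in polynomial time, because $\mathcal Q_{\mathcal F}$ is safe. For the first term, put $\kappa=k+1$. We reveal blocks in three rounds, branching over their outcomes.

*Round 1.* Reveal the $2|\mathcal S|$ blocks of the $R$-relations. Each of these relations has at most $\kappa$ tuples in $W\cup\mathcal T$. So their join $J_i$ on side $i$ is $\kappa$-bounded.

*Round 2.* For each $\varphi=(X\to y)$, reveal the blocks of $F^i_\varphi$ with keys in $\pi_XJ_i$. By (i), there are $O(\kappa^\beta)$ of them. This determines the set $J_i'\subseteq J_i$ of valuations that also map all $F^i$-atoms into $W\cup\mathcal T$.

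We cover $J'_i$ by $|\Phi|+1$ relations, all $\kappa$-bounded. The first contains the valuations whose $F$-tuples all lie in $W$. It satisfies $\Phi$, because $W$ has at most one tuple per block. For each $\varphi=(X\to y)$, another relation contains the valuations whose $F^i_\varphi$-tuple lies in $\mathcal T$. Its projection on $X$ has at most $k$ tuples. Applying (ii) to each relation gives
$$
|\pi_KJ'_i|\le(|\Phi|+1)\,\kappa^\beta .
$$

*Round 3.* Reveal the blocks of $A^i$ with keys in $\pi_KJ_i'$.

We can now compute, in polynomial time, the set of $C$-tuples that would complete a match. If one of them is in $\mathcal T$, the conditional probability of the query is $1$. Otherwise it is $1-\prod_\tau(1-p(\tau))$ over that set, since every $C$-tuple is an unrevealed block of its own.

The decision tree has depth $O(\kappa^\beta)$ and branching at most $n+1$. Summing over its leaves, weighted by their probabilities, takes time $n^{O(k^\beta)}$. ■

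**Proof of Theorem 2.** By Fact 3, Proposition 3 applies with $\beta=\rho$, and Proposition 2 with $\alpha=\rho$.

Given integers $r\ge s\ge1$, let $\mathcal S$ consist of all $s$-subsets of an $r$-element set. Every fractional cover has weight at least $r/s$, and uniform weights attain this value. So $\rho^*(\mathcal S)=r/s$. ■

For Theorem 3 we need the inequality of Han (1978) together with its equality case. We include the proof.

**Lemma 2.** Let $h$ be a polymatroid and $|X|\ge s\ge1$. Suppose that $h(S)\le1$ for all $s$-subsets $S$ of $X$. Then $h(X)\le|X|/s$. If equality holds and $|X|>s$, then $h(Y)=|Y|/s$ for every $Y\subseteq X$.

**Proof of Lemma 2.** Let $a_j$ be the average of $h$ over the $j$-subsets of $X$. Averaging submodularity gives $a_{j-1}+a_{j+1}\le2a_j$. The sequence is thus concave, with $a_0=0$, and so $h(X)/|X|\le a_s/s\le1/s$.

In the equality case the sequence meets its chord at the interior point $s$. Hence $a_j=j/s$ for all $j$. In particular, $h(X)=\sum_{v\in X}h(\{v\})$. Subadditivity then forces $h(Y)=\sum_{v\in Y}h(\{v\})$ for every $Y\subseteq X$.

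Since $a_s=1$, all $s$-subsets have value $1$. Comparing two $s$-subsets that differ in one element shows that all singletons have the same value, which must be $1/s$. ■

**Proof of Theorem 3.** Let $\mathcal M$ be a finite matroid with ground set $E$, rank function $\mathit{rk}$, closure operator $\mathit{cl}$, and rank $m$. Fix a basis $I_0$.

Since $\rho>1$, we can write $\rho=r/s$ with positive integers such that $r-s\ge m+2$. Take a set $Z$ of $r-m-1\ge s+1$ new variables and one further variable $z$. Put $Z'=Z\cup\{z\}$. Define the frame $\mathcal F$ by
$$
\begin{aligned}
V&=E\cup Z', \qquad \mathcal S=\{S\subseteq V:|S|=s\},\qquad K=I_0\cup Z',\\
\Phi&=\{\,I\cup Z\to y\;:\; I\text{ independent in }\mathcal M,\ y\in\mathit{cl}(I)\setminus I\,\}.
\end{aligned}
$$
The query $\mathcal Q_{\mathcal F}$ is safe and computable from $\mathcal M$. We have $|K|=r$, and every left-hand side of $\Phi$ has between $s+1$ and $r-1$ elements.

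Let $J$ be non-empty and $\kappa$-bounded, and let $|X|\ge s$. Apply Lemma 2 to the entropy function of a uniform tuple of $\pi_XJ$, divided by $\log\kappa$. This gives $|\pi_XJ|\le\kappa^{|X|/s}$. Consequently, condition (i) of Proposition 3 holds with $\beta=(r-1)/s<\rho$, and condition (ii) holds with $\beta=\rho$. So the score can always be computed in time $n^{O(k^\rho)}$.

By Fact 4, it remains to prove the following two claims.

**Claim 1.** *If $\mathcal M$ is not almost entropic, then $\mathit{ex}(\mathcal Q_{\mathcal F})<\rho$.*

By Proposition 3, it suffices to show that (ii) holds for some $\beta<\rho$. Suppose it does not. Then, for every $j\ge1$, there are $\kappa_j\ge2$ and a $\kappa_j$-bounded relation $J_j$ with $|\pi_KJ_j|>\kappa_j^{\rho-1/j}$ such that
$$
J_j\text{ satisfies }\Phi\qquad\text{or}\qquad|\pi_ZJ_j|\le\kappa_j. \tag{2}
$$
Here we used that every left-hand side contains $Z$.

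Keep one tuple of $J_j$ for each value of $K$, and let $\xi^j$ be uniform on the tuples kept. Put $h_j(X)=\mathsf H(\xi^j_X)/\log\kappa_j$. These polymatroids take values in $[0,|V|]$. Pass to a subsequence on which the same alternative of (2) holds and $h_j$ converges to a polymatroid $h$. Then $h(S)\le1$ for all $S\in\mathcal S$, and $h(K)\ge r/s$.

Lemma 2, applied to $K$, gives $h(K)=r/s$ and $h(Z)=|Z|/s>1$. This excludes the second alternative of (2). So the relations $J_j$ in the subsequence satisfy $\Phi$. It follows that
$$
h(X\cup Z')=h(I\cup Z')\quad\text{whenever } I \text{ is a maximal independent subset of } X\subseteq E. \tag{3}
$$

Taking $X=E$ in (3) shows that $h(I\cup Z')=h(K)=r/s$ for every basis $I$. The equality case of Lemma 2 therefore applies to each of these $r$-element sets. Every independent set lies in a basis, so $h(I\cup Z')=(|I|+|Z'|)/s$ for all independent $I$. Together with (3), this yields, for all $X\subseteq E$,
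$$
\mathit{rk}(X)=s\,\big(h(X\cup Z')-h(Z')\big)=\lim_j\ \frac{s}{\log\kappa_j}\,\mathsf H\big(\xi^j_X\mid\xi^j_{Z'}\big).
$$

As a function of $X$, each conditional entropy is a convex combination of entropy functions. The almost entropic functions form a closed convex cone, so $\mathit{rk}$ is almost entropic. This contradiction proves Claim 1.

**Claim 2.** *If $\mathcal M$ is almost entropic, then, under ETH, $\mathit{ex}(\mathcal Q_{\mathcal F})=\rho$.*

Fix $\delta>0$. Choose random variables $\xi=(\xi_e)_{e\in E}$ with $|\mathsf H(\xi_X)-\mathit{rk}(X)|\le\delta$ for all $X\subseteq E$. By continuity, we can take their joint probabilities to be rational. Let $t$ be a multiple of the denominators.

Consider all arrays with $t$ rows and columns indexed by $E$ whose rows have exactly the distribution of $\xi$ as their empirical distribution. Regard each array as one tuple, whose value at $e$ is its $e$-th column. This defines a relation $J^{(t)}$ with attributes $E$.

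Row permutations act transitively on $J^{(t)}$. Thus $\pi_XJ^{(t)}$ consists of all arrays with the empirical distribution of $\xi_X$. Their number is a multinomial coefficient of size $2^{t\mathsf H(\xi_X)-O(\log t)}$, and at most $2^{t\mathsf H(\xi_X)}$. For large $t$ and all $X\subseteq E$, we obtain
$$
2^{t(\mathit{rk}(X)-2\delta)}\le|\pi_XJ^{(t)}|\le2^{t(\mathit{rk}(X)+\delta)}. \tag{4}
$$

Let $I$ be independent and $y\in\mathit{cl}(I)\setminus I$. By transitivity, every value of $I$ occurs with the same number of values of $y$. By (4), this number is
$$
|\pi_{I\cup\{y\}}J^{(t)}|\,/\,|\pi_IJ^{(t)}|\le2^{3\delta t}.
$$

Process the $|\Phi|$ pairs $(I,y)$ in turn. For each value of $I$, keep only the tuples with one most frequent value of $y$ in the current relation. Each step keeps at least a fraction $2^{-3\delta t}$ of the tuples, and preserves the dependencies already enforced. The final relation $J'$ satisfies all the dependencies $I\to y$. In particular, $I_0$ determines all attributes, so
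$$
|\pi_{I_0}J'|=|J'|\ge2^{t(m-(2+3|\Phi|)\delta)}.
$$

By (4), each attribute of $J'$ takes at most $c:=\lceil2^{t(1+\delta)}\rceil$ values. Put $J=J'\times\{1,\dots,c\}^{Z'}$ and $\kappa=c^s$. Then $J$ is $\kappa$-bounded, satisfies $\Phi$, and
$$
\frac{\log|\pi_KJ|}{\log\kappa}\ \ge\ \frac{r-m}{s}+\frac{t\,\big(m-(2+3|\Phi|)\delta\big)}{s\log c}.
$$
As $t\to\infty$ and then $\delta\to0$, the right-hand side tends to $r/s=\rho$. So Proposition 2 applies for every $0<\alpha<\rho$, which gives $\mathit{ex}(\mathcal Q_{\mathcal F})\ge\rho$. The reverse inequality was shown above. ■

**Proof of Corollary 1.** For $0<\rho\le1$, Theorem 1 shows that $\mathit{ex}(\mathcal Q)<\rho$ holds exactly for the key-hierarchical queries. For $\rho>1$, apply Theorem 3. ■
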